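# Mutual information of a strongly nonlinear fiber channel with small normal dispersion and a band-limited receiver at large signal-to-noise ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear Schrödinger channel with distributed Gaussian noise, periodic input signals of bandwidth $W_X$, and a receiver with an ideal filter of bandwidth $W_d\ge4W_X$ and white noise. The dispersion is normal or zero and lies below the wave-breaking scale. The noise band contains the broadened signal and the receiver band, and the signal-to-noise ratio is a sufficiently large power of the nonlinear phase. We find the mutual information per symbol to leading logarithmic order, with matching upper and lower bounds, when first the nonlinear phase and then the number of symbols per period tend to infinity. For a Gaussian input with flat spectrum, the answer is governed by Rice's constant $0.641\ldots$, the mean number of intensity maxima per symbol. As a function of the logarithm of the power, the information has three regimes: it rises with slope $1$, falls with slope about $-0.72$, and, because of the dispersion, rises again with slope about $1.32$.

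## 1 Introduction

The information carried by a nonlinear fiber depends on the receiver as well as on the fiber. A linear Gaussian channel carries $\ln(1+\mathrm{SNR})$ nats per complex symbol [1], and a filter matched to the input band loses nothing. The situation changes for the nonlinear Schrödinger equation (NLSE) with noise,

$$\partial_z\psi+i\beta\partial_t^2\psi-i\gamma|\psi|^2\psi=\eta(z,t),\qquad 0\le z\le L. \tag{1}$$

For input power $P$, input bandwidth $W_X$ and receiver bandwidth $W_d$, the relevant parameters are

$$g=\gamma LP,\qquad \tilde\beta=\beta LW_X^2,\qquad v=W_d/W_X .$$

If $g$ is large and the dispersion is small, the spectrum broadens by a factor of order $g$. A receiver with $v\ll g$ therefore sees only a small part of the output.

At zero dispersion the per-sample channel is well understood [2–4], but it has no filter and no spectral broadening. For filtered signals at zero dispersion, Tang [5] evaluated a lower bound from correlation functions, and Kramer [6] obtained upper bounds from the received power. With dispersion, explicit formulas are known at small nonlinearity [7]. For discretized models, an upper bound is proved in [8] and high-power lower bounds in [9]. The latter work also observes numerically a second ascent of the rate, which it attributes to averaging of intersymbol interference.

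The closest work is that of Reznichenko and Guba [10], who ask how the mutual information depends jointly on $g$, $\tilde\beta$ and $v$ at large SNR. They compute the first correction in $\beta$ by a path integral and find three regimes, separated by $v\approx4.84$ and $v=\sqrt{186}$. Their filter acts on an auxiliary function built from both the output and the input, and they argue that it approximates the ordinary filter.

Here we answer this question for the ordinary filter at strong nonlinearity, without expanding the mutual information in $\beta$. For a Gaussian input with flat spectrum and $n$ symbols per period, we prove that

$$\frac In\simeq\ln\mathrm{SNR}-(1-\varkappa)\ln\Lambda_d-(2-\varkappa)\ln\Lambda_\beta, \tag{2}$$

$$\Lambda_d=\max\{1,g/v\},\qquad \Lambda_\beta=\min\{\Lambda_d,(\tilde\beta g)^{-1/2}\}.$$

The number $\varkappa=0.641\ldots$ is Rice's mean number of envelope maxima per Nyquist interval [11]. The sign $\simeq$ means that the difference divided by $\ln g$ tends to zero when first $g\to\infty$ and then $n\to\infty$. The hypotheses are stated in (5) below. In particular, $\beta\ge0$, $\tilde\beta g\ln^2g\to0$, $v\ge4$, the noise is broadband, and the SNR is a sufficiently large power of $g$.

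The mechanism is as follows. The instantaneous frequency of the output falls in the receiver band only near the extrema of the intensity. The receiver measures the height of each extremum accurately and its position less accurately. Normal dispersion suppresses the phase noise that reaches the receiver band from the rest of the waveform. This effect sets in at $\tilde\beta g^3\sim v^2$, where the dispersion parameters themselves may still be very small.

Several ingredients come from earlier work. We use Grenier's form of the semiclassical NLSE [12] and a modulated energy for the linearized equation, in the spirit of [13]. Nonlinear phase noise and its dependence on dispersion are discussed in [14, 15]. Mecozzi and Shtaif [16] showed that the intensity of a band-limited signal carries almost all of its degrees of freedom. The relation between mutual information and the Fisher determinant is classical [17], but we need and prove a version for a channel that varies with $g$.

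Section 2 defines the model. Section 3 describes the conditional distribution of the output. Section 4 bounds the mutual information for general input distributions, and Section 5 derives (2). The longer estimates are proved in Appendices A–C.

## 2 Model of the channel

### 2.1 Propagation of the signal

All signals have period $T$. The input, receiver and noise bandwidths are $2\pi n/T$, $2\pi m/T$ and $W'=2\pi M/T$, where $n\ge3$, $m$ and $M$ are odd. The noise is circular Gaussian with

$$\mathbb E\,\eta(z,t)\bar\eta(z',t')=\frac QT\sum_{|k|<M/2}e^{2\pi ik(t-t')/T}\,\delta(z-z').$$

We measure $z$ in units of $L$, $t$ in units of $T/2\pi$, and $\psi$ in units of $\sqrt P$. Then (1) becomes

$$d\psi=(-ib\psi''+ig|\psi|^2\psi)\,dz+\epsilon\,dB,\qquad \psi(0)=x, \tag{3}$$

where $b=\tilde\beta/n^2$ and $\epsilon^2=QL/(PT)=1/(n\,\mathrm{SNR})$. Primes denote time derivatives. The noise is $B=\sum_{|k|<M/2}B_k(z)e^{ikt}$, with independent standard complex Brownian motions $B_k$.

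Time integrals are taken with the measure $dt/2\pi$. We write $\|\cdot\|$ for the $L^2$ norm and $(f,h)=\operatorname{Re}\int\bar fh$. The span of the $e^{ikt}$ with $|k|<m/2$ is $E_m$, and $\Pi_m$ is the projection onto it.

For $b>0$, equation (3) has a unique global solution with continuous paths in $H^1$ [18]. For $b=0$ it is an ordinary stochastic equation depending smoothly on $t$. In both cases $d\|\psi\|^2=2\epsilon(\psi,dB)+\epsilon^2M\,dz$.

### 2.2 Receiver model

The receiver observes

$$Y=\Pi_m\psi(1)+\epsilon Z, \tag{4}$$

where $Z$ is an independent standard complex Gaussian vector in $E_m$. Thus the receiver noise has the same spectral density as the accumulated amplifier noise. We write $I=I(x;Y)$.

### 2.3 Input signal

The normalized input $x\in E_n$ has a fixed probability density, with $\mathbb E\|x\|^2=1$ and $\mathbb Ee^{c\|x\|^2}<\infty$ for some $c>0$. We keep $n$ fixed and let $g\to\infty$. The other parameters may depend on $g$ in any way such that, for some fixed $K$,

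$$\begin{gathered} m\ge4n,\qquad M\ge(g+m)\ln^2g,\\ b\ge0,\qquad bg\ln^2g\to0,\qquad g^{-K}\le\epsilon\le M^{-7}.\end{gathered} \tag{5}$$

We put

$$\delta=bg,\qquad \Delta=\min\{1,m/g\},\qquad D=\max\{\Delta,\sqrt\delta\}.$$

Up to factors depending only on $n$, we have $\Delta=1/\Lambda_d$ and $D=1/\Lambda_\beta$.

Let $u=|x|^2$, and let $\nu(x)$ be the number of local maxima of $u$ in a period. The symbol $\partial_\xi$ denotes the derivative with respect to $x$ in the direction $\xi\in E_n$.

**Lemma 1.** *Almost every $x\in E_n$ has the following properties.*

1. *The function $u$ is positive, and its critical points $\tau_1,\dots,\tau_r$ are nondegenerate, with $r=2\nu\le2n-2$.*
2. *The map $\xi\mapsto\partial_\xi u$ is onto the real trigonometric polynomials of degree at most $n-1$, and its kernel is $i\mathbb Rx$.*
3. *Let $\alpha_j=\big(u(\tau_j)/(2\pi|u''(\tau_j)|)\big)^{1/2}$. If $r\ge n$, the kernel of $\xi\mapsto(\partial_\xi\tau_j,\partial_\xi\alpha_j)_{j\le r}$ is $\mathbb Cx$.*

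The proof is in Appendix C. A *cell* is a sufficiently small closed ball, independent of $g$, centered at such a point $x_*$. The complex orthogonal complement of $x_*$ in $E_n$ is denoted by $x_*^\perp$. Constants may depend on $n$, $K$ and the cell. A quantity is *negligible* if it is $O(g^{-N})$ for every $N$.

## 3 Conditional probability distribution

### 3.1 The noiseless solution

Let $\Phi$ solve (3) with $\epsilon=0$. Let $S(z,z')$ be the real-linear propagator of

$$\partial_zw=-ibw''+ig(2|\Phi|^2w+\Phi^2\bar w). \tag{6}$$

Put $\|w\|_*=\|w\|+M^{-1}\|w'\|$. From (5), the next two lemmas use only that $b\ge0$, $\delta\to0$, $g\le M$ and $M^{-K-1}\le\epsilon\le M^{-7}$.

**Lemma 2.** *For $x$ in a bounded set, $\Phi=Ae^{ig\varphi}$ with real $\varphi$, and*

$$A=x+O(\sqrt\delta),\qquad \varphi=zu+O(\sqrt\delta)$$

*in every $C^l$ norm in the variables $(t,x)$. For all $z,z'\in[0,1]$, the operator norm of $S(z,z')$ is at most $Cg$, both in $\|\cdot\|$ and in $\|\cdot\|_*$.*

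*Proof.* Following [12], consider the system

$$\begin{gathered}\partial_zA=\sqrt\delta\,(2UA'+U'A)-ibA'',\\ \partial_zU=\sqrt\delta\,(|A|^2+U^2)',\qquad \partial_z\varphi=|A|^2+U^2,\end{gathered} \tag{7}$$

with data $(A,U,\varphi)=(x,0,0)$. Then $U=\sqrt\delta\varphi'$, and substitution shows that $Ae^{ig\varphi}$ solves the NLSE.

Multiply the data by a cutoff in $x$, and regard $x$ as additional space variables. The first-order part of the system for $(A,U)$ is symmetric for the form $|A|^2+U^2/2$. The term $-ibA''$ is skew-adjoint and has constant coefficients. The standard energy estimate is therefore

$$\Big|\frac d{dz}\|(A,U)\|_{H^s}\Big|\le C_s\sqrt\delta\,\|(A,U)\|_{W^{1,\infty}}\|(A,U)\|_{H^s}.$$

For small $\delta$ the solution exists on $[0,1]$ and is bounded in every $H^s$. Integrating (7) and using $b\le\delta$ gives the expansions.

A solution of (6) has the form $(\dot A+ig\dot\varphi A)e^{ig\varphi}$. Here $(\dot A,\dot U,\dot\varphi)$ solves the linearization of (7), with data $(e^{-ig\varphi}w,0,0)$ at $z'$. The same symmetry bounds this triple by its data in $L^2$ and in $H^1$, in both directions of $z$. Finally, multiplication by $e^{\pm ig\varphi}$ is uniformly bounded in $\|\cdot\|_*$, because $g\le M$. ∎

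### 3.2 The Gaussian approximation

Define

$$F(x)=\Pi_m\Phi(1),\qquad w_x(z)=\int_0^zS(z,z')\,dB(z'),\qquad \Xi_x=\Pi_mw_x(1)+Z.$$

Lemma 2 gives $\|dF\|\le Cg$, $\|d^2F\|\le Cg^2$ and $\mathbb E\|w_x(z)\|_*^2\le CM^3$. Set $\sigma=\epsilon M^{2.2}$.

**Lemma 3.** *Uniformly for $x,x_0$ in a bounded set with $\|x-x_0\|\le C\sigma$, the output for the input $x$ is*

$$Y=F(x_0)+dF(x_0)(x-x_0)+\epsilon\,\Xi_{x_0}+R,\qquad \mathbb E\|R\|^2=o(\epsilon^2), \tag{8}$$

*where $R$ does not depend on $Z$.*

*Proof.* Write $\psi=\Phi+y$ and $y=\epsilon w_x+\rho$. Then

$$\rho(z)=ig\int_0^zS(z,z')\big(\bar\Phi y^2+2\Phi|y|^2+|y|^2y\big)\,dz'.$$

Since $\|y\|_\infty\le C\sqrt M\|y\|_*$, we obtain

$$\|\rho(z)\|_*\le CM^2\int_0^z\big(\sqrt M\|y\|_*^2+M\|y\|_*^3\big)\,dz'.$$

By Gaussian moment bounds, $\int_0^1\|w_x\|_*^3\,dz\le M^{4.8}$ outside an event of negligible probability. When this inequality holds, and as long as $\|\rho\|_*\le\epsilon$, the right-hand side above is at most

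$$C(\epsilon^2M^{5.7}+\epsilon^3M^{7.8})\le\epsilon/M.$$

By continuity, $\|\rho(1)\|\le\epsilon/M$. On the exceptional event we use Cauchy–Schwarz and the bounded fourth moments of $\|\psi(1)\|$ and $\epsilon\|w_x(1)\|$. Thus $\mathbb E\|\rho(1)\|^2=o(\epsilon^2)$.

The Taylor remainder of $F$ is $O(g^2\sigma^2)=o(\epsilon)$. The coefficients of (6) at $x$ and $x_0$ differ by $O(g^2\sigma)$. By Duhamel's formula, the root mean square of $\|w_x(1)-w_{x_0}(1)\|$ is then $O(g^3\sigma M^{1.5})=o(1)$. ∎

### 3.3 The covariance of the received noise

From now on $\Phi$, $A$ and $\varphi$ are taken at $z=1$, except in Appendix A. For $f\in E_m$, put

$$N_x(f)=2\operatorname{Var}(f,\Xi_x),\qquad h_f=\operatorname{Im}(\bar\Phi f).$$

We use the dual norms $\|h\|_\pm^2=\sum_k(1+\delta k^2)^{\pm1}|\hat h_k|^2$.

**Proposition 4.** *Uniformly for $x$ in a cell and $f\in E_m$,*

$$N_x(f)\asymp\|f\|^2+g^2\|h_f\|_-^2. \tag{9}$$

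The proof is in Appendix A. Up to constant factors, the noise is thus a sum of white noise and of phase noise with spectrum $\epsilon^2g^2/(1+\delta k^2)$.

## 4 Mutual information

The resolution of the receiver is described by the Fisher form

$$J_x(\xi)=\sup_{0\ne f\in E_m}\frac{(f,\partial_\xi\Phi)^2}{N_x(f)},$$

a quadratic form on the real $2n$-dimensional space $E_n$.

**Proposition 5.** *The following hold uniformly in a cell with $r$ critical points.*

*(a) All eigenvalues of $J_x$ are at most $g^{o(1)}D$. At least $2n-r$ of them are at most $g^{o(1)}\Delta D^2$.*

*(b) If $r\ge n$, then $\det(J_x|_{x_*^\perp})\ge g^{-o(1)}D^r(\Delta D^2)^{2n-r}$.*

Local resolution alone does not give a lower bound on $I$, because the nonlinear phases are seen only modulo $2\pi$. The next lemma removes this ambiguity.

**Lemma 6.** *Suppose that $x,x'$ lie in a cell with $r\ge n$, and $x-x'\in x_*^\perp$. Then, for large $g$,*

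$$\|F(x)-F(x')\|\ge cg^{-1/2}\|x-x'\|.$$

These two statements are proved in Appendices B and C. Define

$$\mathcal I(\nu)=n\ln\epsilon^{-2}-(n-\nu)\ln\frac1\Delta-(2n-\nu)\ln\frac1D. \tag{10}$$

Equivalently, $e^{\mathcal I(\nu)}=\epsilon^{-2n}\big[D^r(\Delta D^2)^{2n-r}\big]^{1/2}$ with $r=2\nu$.

**Theorem 1.** *For the channel (3), (4), any input distribution of Section 2.3, and parameters satisfying (5),*

$$\mathbb E\big[(\mathcal I(\nu)-\ln\epsilon^{-2})\,\mathbf 1_{\{2\nu\ge n\}}\big]-o(\ln g)\ \le\ I\ \le\ \mathbb E\,\mathcal I(\nu)+o(\ln g).$$

*Proof.* We first assume that the input has a bounded density supported in one cell. Partition the cell by a grid of cubes of side $\sigma$, and choose a point $x_0$ in each piece.

*Upper bound.* Let $\lambda_1,\dots,\lambda_{2n}\ge g^{-3}$ be the eigenvalue bounds of Proposition 5(a). Cover each cube by boxes aligned with the eigenvectors of $J_{x_0}$, with sides $\epsilon/\sqrt{\lambda_i}\le\sigma$. The total number of boxes is at most

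$$C\epsilon^{-2n}\prod_i\sqrt{\lambda_i}=e^{\mathcal I(\nu)+o(\ln g)}.$$

For a box with center $\hat x$, let $G$ be the law of $F(x_0)+dF(x_0)(\hat x-x_0)+\epsilon\Xi_{x_0}$. Every $x$ in the box satisfies $J_{x_0}(x-\hat x)\le C\epsilon^2$.

The vector $\Xi_{x_0}$ is linear in $(B,Z)$. By duality, there is a Cameron–Martin shift $(\ell_1,\ell_2)$ of $(B,Z)$, of squared norm $J_{x_0}(x-\hat x)/\epsilon^2$, that moves $\epsilon\Xi_{x_0}$ by $dF(x_0)(x-\hat x)$. The remainder in (8) is a further shift of $Z$ by $R/\epsilon$, which is a function of $B$. The chain rule and data processing for relative entropy give

$$\mathrm{KL}(P_{Y|x}\,\|\,G)\le\|\ell_1\|^2+\mathbb E\|\ell_2+R/\epsilon\|^2\le C.$$

Hence $I$ is at most the entropy of the box index plus $C$. This gives $I\le\mathcal I(\nu)+o(\ln g)$.

*Lower bound.* Suppose that $r\ge n$. For each $x_0$, choose $f_1,\dots,f_{2n-2}\in E_m$, orthonormal for $N_{x_0}$, such that

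$$\sum_i(f_i,dF(x_0)\xi)^2=J_{x_0}(\xi)\qquad(\xi\in x_*^\perp).$$

They exist by the Riesz representation theorem, and $\|f_i\|\le1$. Let $\mathcal A$ be the set of pairs $(x,y)$ such that

$$\|y-F(x)\|\le\epsilon M^{1.6},\qquad |(f_i,y-F(x))|\le\epsilon\ln g\quad\text{for all }i,$$

where the $f_i$ belong to the cube containing $x$. Lemma 3 and Chebyshev's inequality give $\mathbb P((x,Y)\in\mathcal A)\to1$.

Let $\zeta$ be the component of $x$ in $\mathbb Cx_*$. Fix $y$ and $\zeta$, and consider the corresponding section of $\mathcal A$. By Lemma 6 its diameter is $O(\sqrt g\,\epsilon M^{1.6})=o(\sigma)$, so it meets a bounded number of cubes. Two of its points in the same cube satisfy $J_{x_0}(x-x')\le C\epsilon^2\ln^2g$. By Proposition 5(b), its $(2n-2)$-dimensional volume is at most

$$\mathcal V=\exp\{-\mathcal I(\nu)+\ln\epsilon^{-2}+o(\ln g)\}.$$

The input density is bounded. Therefore $\mathcal A$ has probability at most $C\mathcal V$ under the law $P_\zeta P_{x|\zeta}P_{Y|\zeta}$. Data processing for the indicator of $\mathcal A$ gives

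$$I\ge I(x;Y\mid\zeta)\ge\mathbb P(\mathcal A)\ln\frac1{C\mathcal V}-\ln2=\mathcal I(\nu)-\ln\epsilon^{-2}-o(\ln g).$$

*General inputs.* Fix $\theta>0$. By Lemma 1, there are finitely many disjoint sets of total probability at least $1-\theta$, each contained in a cell, on which the density is bounded. Split the remainder according to whether $\|x\|\le\ln g$. Conditioning on this finite partition changes $I$ by $O(1)$. The two remaining parts contribute nonnegative amounts, so it suffices to bound them from above.

On the part with $\|x\|\le\ln g$, divide the field by $\ln g$. This replaces $(g,\delta,\epsilon)$ by $(g\ln^2g,\delta\ln^2g,\epsilon/\ln g)$ and puts the input in the unit ball. By (5), Lemmas 2 and 3 still apply. In the new variables, cover the unit ball by balls of radius $\epsilon/M$. Within each ball, $Y$ differs from $F(x_0)+\epsilon\Xi_{x_0}$ by a shift of $Z$ with bounded mean square. The argument for the upper bound then gives conditional information at most $C_{n,K}\ln g$. This part contributes at most $C_{n,K}\theta\ln g$.

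On the part with $\|x\|>\ln g$, the Gaussian capacity bound for (4) limits the contribution to

$$\epsilon^{-2}\,\mathbb E\big[(\|x\|^2+\epsilon^2M)\mathbf 1_{\{\|x\|>\ln g\}}\big],$$

which is negligible. Since $\mathcal I(\nu)=O(\ln g)$, letting $\theta\to0$ completes the proof. ∎

## 5 Mutual information for the Gaussian input signal distribution

Let the $n$ Fourier coefficients of $x$ be independent circular Gaussian variables of variance $1/n$. For independent real standard normal variables $G_0,G_1,G_2$, define

$$\varkappa=\frac{\pi}{4\sqrt3}\,\mathbb E\Big|G_1^2-G_0^2+\frac2{\sqrt5}G_0G_2\Big|=0.641\ldots \tag{11}$$

This is the constant found by Rice [11]. Jensen's inequality in $G_2$, together with $\mathbb E|G_1^2-G_0^2|=4/\pi$, gives $\varkappa\ge1/\sqrt3>1/2$.

**Lemma 7.** *As $n\to\infty$, $\mathbb E|\nu/n-\varkappa|\to0$.*

*Proof.* Rescale time so that the period is $n$. The process and its derivatives converge in finite-dimensional distributions to those of the Gaussian process with flat spectrum on $[-\pi,\pi]$. The spectral moments satisfy $\mu_2\to\pi^2/3$ and $\mu_4\to\pi^4/5$.

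At a fixed time, rotate the phase so that $x=\rho>0$. The density of $\rho$ is $2\rho e^{-\rho^2}$. Given $\rho$, the density of $u'$ at zero is $1/(2\rho\sqrt{\pi\mu_2})$. Given also $u'=0$,

$$u''=\mu_2\big(G_1^2-2\rho^2+\sqrt2\,s\rho G_2\big),\qquad s^2=\mu_4/\mu_2^2-1.$$

Rice's formula [11, 19] says that the mean density of zeros of $u'$ is $p_{u'}(0)\,\mathbb E[|u''|\mid u'=0]$. Substituting $\rho=|G_0|/\sqrt2$, we find that it equals

$$\tfrac12\sqrt{\mu_2}\;\mathbb E|G_1^2-G_0^2+sG_0G_2|.$$

Thus $\mathbb Er/n\to2\varkappa$, and the limiting process has zero density $2\varkappa$.

Let $r_j\le r$ be the number of sign changes of $u'$ on the grid of spacing $2^{-j}$. The covariance of $x$ and its derivatives are bounded by a constant over the distance on the circle, uniformly in $n$. Distant sign changes are therefore asymptotically independent, and $\operatorname{Var}(r_j/n)\to0$. Hence $r_j/n$ converges in $L^1$ to the corresponding density $d_j$ for the limiting process.

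For that process the zeros of $u'$ are almost surely simple, by Bulinskaya's lemma [19]. Thus $d_j\uparrow2\varkappa$. Finally,

$$\limsup_n\mathbb E|r/n-2\varkappa|\le2(2\varkappa-d_j),$$

and we let $j\to\infty$. ∎

**Theorem 2.** *For the channel (3), (4) with the flat Gaussian input, under (5),*

$$\limsup_{g\to\infty}\frac1{\ln g}\left|\frac In-\ln\mathrm{SNR}+(1-\varkappa)\ln\Lambda_d+(2-\varkappa)\ln\Lambda_\beta\right|\le e_n,$$

*where*

$$e_n=2\,\mathbb E|\nu/n-\varkappa|+2K\big(1/n+\mathbb P(2\nu<n)\big).$$

*For fixed $K$, $e_n\to0$ as $n\to\infty$.*

*Proof.* Divide the bounds of Theorem 1 by $n$. Use $\mathcal I(\nu)\le n\ln\epsilon^{-2}\le2Kn\ln g$ and $0\le\ln(1/D)\le\ln(1/\Delta)\le\ln g$. Lemma 7 and $\varkappa>1/2$ imply $e_n\to0$. ∎

To read the theorem as a dependence on power, take $g$, $v$, $1/\tilde\beta$ and $\mathrm{SNR}/g$ to be powers of one large parameter, with $v\tilde\beta\ll1$. Only the first of these depends on $P$. Formula (2) gives three regimes.

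| Range of $g=\gamma LP$ | Slope of $I/n$ against $\ln P$ |
|---|---|
| $1\ll g\ll v$ | $1$ |
| $v\ll g\ll(v^2/\tilde\beta)^{1/3}$ | $2\varkappa-2\approx-0.72$ |
| $(v^2/\tilde\beta)^{1/3}\ll g\ll1/\tilde\beta$ | $1+\varkappa/2\approx1.32$ |

Near the end of the third range, the information per symbol exceeds its first maximum by $\varkappa\ln(1/(v\tilde\beta))$ to leading order. At $\beta=0$ the third range is absent.

For comparison, the correction found in [10] is $O(\tilde\beta gv^2)$ at large $g$. If $v$ is fixed and $\tilde\beta=g^{-2}$, that correction tends to zero. Theorem 2 instead gives a gain of $(1-\varkappa/2)\ln g$ per symbol over the dispersionless fiber. Thus, for the ordinary filter, smallness of $\beta LW_d^2$, or even of $g\beta LW_d^2$, does not make dispersion a small perturbation.

Theorem 1 also identifies the best possible gain from a fixed shaping of the input.

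**Corollary.** *Under (5), every input distribution of Section 2.3 satisfies*

$$I/n\le\ln\mathrm{SNR}-\ln\Lambda_\beta+o(\ln g).$$

*Some such distribution attains this bound to within $\big((2K+2)/n+o(1)\big)\ln g$.*

*Proof.* The upper bound follows from $\mathcal I(\nu)\le\mathcal I(n)$. The signal

$$x=\frac{2e^{i(n-1)t/2}+e^{-i(n-1)t/2}}{\sqrt5}$$

has intensity $1+\frac45\cos((n-1)t)$, so $\nu=n-1$ in a neighborhood of it. Apply Theorem 1 to a density of unit mean power supported in that neighborhood. ∎

Two strong tones at the band edges therefore turn the falling branch into a plateau.

## 6 Conclusion

Under (5), we have determined the leading logarithmic dependence of the mutual information on nonlinearity, dispersion and receiver bandwidth for the flat Gaussian input. A receiver that covers the broadened spectrum suffers no Kerr penalty at this order. For narrower receivers, the penalty is set by the number of intensity maxima, and normal dispersion reduces it once $\tilde\beta g^3\gg v^2$.

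The results concern periodic signals, and the limit $g\to\infty$ is taken before $n\to\infty$. The SNR condition in (5) is strong and has not been optimized. The corollary optimizes over distributions whose shape does not depend on the power, so its upper bound is not a bound on capacity. We do not treat anomalous dispersion, propagation beyond wave breaking, or $v<4$.

## Appendix A

We prove Proposition 4. Let $w$ solve (6) with $w(1)=if$. The flow of (6) preserves the form $(iw_1,w_2)$, so $S(1,z)^{\mathsf T}f=-iw(z)$. By the Itô isometry,

$$N_x(f)=\|f\|^2+\int_0^1\|\Pi_Mw(z)\|^2dz. \tag{12}$$

Put $\varrho=|\Phi|^2$ and $V=2b\operatorname{Im}(\Phi'/\Phi)$. In a cell, $\varrho^{\pm1}=O(1)$ and $V=O(\delta)$ in every $C^l$ norm. Write $w=\Phi\chi$, $\chi=\chi_1+i\chi_2$ and $h=\varrho\chi_1$. Then $h(1)=-h_f$, $\partial_z\varrho=(V\varrho)'$, and

$$\partial_z\chi=V\chi'-ib\varrho^{-1}(\varrho\chi')'+2igh,\qquad \partial_zh=(Vh)'+b(\varrho\chi_2')'. \tag{13}$$

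*The energy.* Define

$$\mathcal E[\chi]=\int\varrho|\chi|^2+2g^2\|h\|_-^2,\qquad H=(1-\delta\partial_t^2)^{-1}h.$$

Then $\|h\|_-^2=\|H\|^2+\delta\|H'\|^2$ and $bH''=(H-h)/g$. From (13),

$$\frac d{dz}\int\varrho|\chi|^2=4g\int\varrho\chi_2h,$$

$$2g^2\frac d{dz}\|h\|_-^2=4g\int\varrho\chi_2(H-h)+4g\delta\int\varrho'\chi_2H'+2g^2\int V'(H^2-\delta H'^2).$$

The terms containing $\varrho\chi_2h$ cancel, and the others are $O(\mathcal E)$. Hence $\mathcal E(z)\asymp\mathcal E(1)$. The quantity $\mathcal E(1)$ is comparable to the right-hand side of (9), so (12) gives the upper bound.

*The lower bound.* Let $G=(1-\delta\partial_t^2)^{-1}\chi_2$. Then

$$\begin{aligned}\frac d{dz}\int\chi_2H={}&2g\|h\|_-^2-\int\chi_2(VH)'-\int VG'h\\&-b\int\chi_1\big(\varrho(H/\varrho)'\big)'+b\int\chi_2(\varrho G')'.\end{aligned}$$

We have $\delta\|H\|_{H^2}+\delta\|G\|_{H^2}\le C\|w\|$. We also have $\|(VH)'\|\le C\|h\|_-$ and $\|VG'\|_+\le C\|w\|$. The terms with $V$ are therefore $O(\|w\|\|h\|_-)$, and the terms with $b$ are $O(\|w\|^2/g)$. It follows that

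$$g\frac d{dz}\int\chi_2H\ge\mathcal E-C\|w\|\sqrt{\mathcal E},\qquad \Big|g\int\chi_2H\Big|\le C\|w\|\sqrt{\mathcal E}.$$

Multiply the first inequality by $z(1-z)$ and integrate by parts. This gives $\sqrt{\mathcal E(1)}\le C\int_0^1\|w\|\,dz$, and so

$$\int_0^1\|w\|^2dz\ge c\,\mathcal E(1). \tag{14}$$

*The noise cutoff.* The derivative $\chi'$ solves the same linear equation as $\chi$, with the forcing

$$V'\chi'-ib(\varrho'/\varrho)'\chi'+2ig\varrho'\chi_1.$$

Multiplication by a smooth function is uniformly bounded in $\|\cdot\|_-$, and $\|\chi_1\|^2=\|\chi_1\|_-^2+\delta\|\chi_1'\|_-^2$. The energy of the forcing is thus at most $C(\mathcal E[\chi]+\mathcal E[\chi'])$. By Duhamel's formula and Gronwall's inequality, this sum is bounded by a constant times its value at $z=1$.

At $z=1$, the function $\chi=if/\Phi$ has frequencies at most $C(g+m)$, up to a negligible multiple of $\|f\|$ in $H^1$. Hence $\mathcal E[\chi'](1)\le C(g+m)^2\mathcal E[\chi](1)$. Consequently,

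$$\|(1-\Pi_M)w\|\le\frac2M\|w'\|\le C\,\frac{g+m}M\sqrt{\mathcal E(1)}=o\big(\sqrt{\mathcal E(1)}\big).$$

Together with (12) and (14), this proves (9). ∎

## Appendix B

We prove Proposition 5. By Proposition 4, we may replace $N_x(f)$ by

$$\mathcal N(f)=\|f\|^2+g^2\|h_f\|_-^2.$$

The resulting form $J$ is defined for every $m$ and increases with $m$. Let $t_1,\dots,t_r$ be the critical points of $\varphi$, so that $t_j=\tau_j+o(1)$. For $\|\xi\|=1$, write $\partial_\xi\Phi=(a+igp)\Phi$ with real $a$ and $p$. By Lemma 2, in every $C^l$ norm,

$$p=\partial_\xi\varphi+O(1/g)=\partial_\xi u+o(1),\qquad a=\frac{\partial_\xi\varphi}{2u}+O(\sqrt\delta). \tag{15}$$

Moreover,

$$(f,\partial_\xi\Phi)=\int a\operatorname{Re}(\bar\Phi f)+g\int p\,h_f. \tag{16}$$

Put $p_0=\max_j|p(t_j)|$ and $p_1=\max_j|p'(t_j)|$. Fix a small $\theta>0$. For $m\ge g^{1/2+\theta}$ and for $m\le g^{1/2-\theta}$, we prove

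$$J(\xi)\le CD^2/\Delta,\qquad\text{and}\qquad J(\xi)\le C\Delta D^2\ \text{ if all }\partial_\xi\varphi(t_j)=0, \tag{17}$$

$$\sqrt{J(\xi)}\ge\sqrt D\,(cp_0-o(1)),\qquad \sqrt{J(\xi)}\ge\sqrt{\Delta D^2}\,(cp_1-Cp_0-o(1)). \tag{18}$$

By monotonicity, these bounds then hold for all $m\ge4n$, with a loss of $g^{O(\theta)}$.

They imply the proposition as follows. If $D>\Delta$, increase $m$ to about $gD$ in the first bound of (17). In all cases we get $J\le Cg^{O(\theta)}D$. The second bound of (17) holds on a subspace of codimension at most $r$. The min–max principle gives (a), since $\theta$ is arbitrary.

Now let $r\ge n$. A nonzero trigonometric polynomial of degree at most $n-1$ cannot have $r$ double zeros. By Lemma 1 and (15), $p_0+p_1\ge c$ on the unit sphere of $x_*^\perp$. Thus (18) gives $J\ge cg^{-O(\theta)}\Delta D^2$ there.

Evaluation of these polynomials at $r\le2n-2$ points is onto $\mathbb R^r$, and the image of $x_*^\perp$ under $\xi\mapsto\partial_\xi u$ has codimension one. Hence $p_0\ge c$ on the unit sphere of a subspace of $x_*^\perp$ of dimension $r-1$. On that subspace $J\ge cg^{-O(\theta)}D$. The determinant is therefore at least $cg^{-O(\theta)}D^{r-1}(\Delta D^2)^{2n-1-r}$, which gives (b).

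### B.1 Wide receivers: $m\ge g^{1/2+\theta}$

*Upper bounds.* Let $\ell=C_1\Delta$ with $C_1$ large. Let $\omega$ be a smooth cutoff at scale $\ell$, equal to one within distance $\ell$ of the $t_j$. If $\ell$ is not small, take $\omega=1$.

On the support of $1-\omega$ we have $g|\varphi'|\ge m$. Each integration by parts in a Fourier coefficient with $|k|<m/2$ gains a factor $O(1/(g\ell^2))=O(g^{-2\theta})$. Thus $\Pi_m((1-\omega)\partial_\xi\Phi)$ is negligible. As in (16), up to a negligible term,

$$J(\xi)\le C(\|\omega a\|^2+\|\omega p\|_+^2)\le C(\ell+\delta/\ell).$$

If all $\partial_\xi\varphi(t_j)$ vanish, (15) gives $|p|\le C\ell$ and $|a|\le C(\ell+\sqrt\delta)$ on the support of $\omega$. The bound then improves to $C(\ell^3+\delta\ell)$. This proves (17).

*Lower bounds.* By monotonicity we may assume $m\le g$. Let $\ell=c_1\Delta$ with $c_1$ small. For a fixed nonnegative bump function $\omega_0\ne0$, set

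$$h_0=\omega_0((t-t_j)/\ell),\qquad h_1=\ell h_0',\qquad f_l=\Pi_m(ih_l/\bar\Phi)\quad(l=0,1).$$

On the supports of the $h_l$ we have $g|\varphi'|\le m/4$, and $\ell m\ge c_1g^{2\theta}$. Integration by parts shows that the projection changes these functions negligibly. By (16),

$$(f_0,\partial_\xi\Phi)=c_2g\ell\,(p(t_j)+o(1)),\qquad (f_1,\partial_\xi\Phi)=-c_2g\ell^2(p'(t_j)+o(1))$$

with $c_2>0$, provided that $\ell\to0$. We ensure this by first reducing $m$ to at most $g^{1-\theta}$, which costs only the factor $g^{O(\theta)}$ already allowed.

The Fourier coefficients of $h_0$ are $O(\ell)$, and $\|h_l\|^2=O(\ell)$. Therefore

$$\|h_0\|_-^2\le C\min\{\ell,\ell^2/\sqrt\delta\},\qquad \|h_1\|_-^2\le C\min\{\ell,\ell^3/\delta\}.$$

Thus $\mathcal N(f_0)\le Cg^2\ell^2/D$ and $\mathcal N(f_1)\le Cg^2\ell^3/D^2$. This proves (18), up to the allowed factor.

### B.2 Narrow receivers: $m\le g^{1/2-\theta}$

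We use the stationary phase expansion [20, Theorems 7.7.1 and 7.7.5]:

$$\int qe^{ig\varphi}=\sum_je^{ig\varphi(t_j)}\sum_{l<N}g^{-1/2-l}(L_{jl}q)(t_j)+O(g^{-N}\|q\|_{C^{2N}}). \tag{19}$$

Here $L_{jl}$ is a differential operator of order at most $2l$ with bounded coefficients. We have $L_{j0}=e^{\pm i\pi/4}(2\pi|\varphi''(t_j)|)^{-1/2}$, and the leading part of $L_{j1}$ is $iL_{j0}\partial_t^2/(2\varphi''(t_j))$. The expansion is uniform over smooth bounded families of uniformly nondegenerate phases.

Since $m^2/g\le g^{-2\theta}$, Bernstein's inequality allows us to fix $N$ so large that every remainder below is $O(g^{-5}\|f\|)$.

*Upper bounds.* For $f\in E_m$, put

$$\mathcal M=\max_{j\le r,\ l\le2N}m^{-l}|f^{(l)}(t_j)|.$$

A smooth Fourier multiplier at scale $m$, equal to one on $E_m$, gives a representation $m^{-l}f^{(l)}(t_j)=\int qf$ with

$$|q^{(s)}(t)|\le C_sm^{s+1}(1+m|t-t_j|)^{-2}.$$

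Insert the identity $f=2ih_f/\bar\Phi+(\Phi/\bar\Phi)\bar f$. Since $|\varphi'(t)|\le C|t-t_j|$,

$$\|q/\bar\Phi\|_+^2\le C\big(m+\delta m^3+\delta g^2/m\big)\le Cg^2D^2/m.$$

The first term therefore contributes at most $CDm^{-1/2}\sqrt{\mathcal N(f)}$. By (19) with phase $2\varphi$, the second contributes at most $Cmg^{-1/2}\mathcal M+Cg^{-5}\|f\|$. Since $m/\sqrt g\to0$, we may absorb the term with $\mathcal M$ and obtain

$$\mathcal M^2\le CD^2\mathcal N(f)/m. \tag{20}$$

For any unit $\xi$, (19) gives $|(f,\partial_\xi\Phi)|\le C\sqrt g\,\mathcal M+Cg^{-5}\|f\|$.

If all $\partial_\xi\varphi(t_j)$ vanish, then $\partial_\xi\varphi=q_1\varphi'$, with $q_1$ bounded in every $C^l$. Integration by parts gives

$$\int\bar f\,\partial_\xi\Phi=\int\big[\bar f\,\partial_\xi A-(\bar fq_1A)'\big]e^{ig\varphi}.$$

By (19), this is $O(mg^{-1/2}\mathcal M+g^{-5}\|f\|)$. Combining the two estimates with (20) proves (17).

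*Lower bounds.* Let $\mathcal K$ be the Fejér kernel of degree $(m-1)/2-(2n-2)\asymp m$, normalized by $\mathcal K(0)=1$. Fix $j$ and take

$$f_0=\mathcal K(t-t_j)\prod_{i\ne j}\sin^2\frac{t-t_i}2,\qquad f_1=f_0\sin(t-t_j).$$

Both functions lie in $E_m$. The decay of $\mathcal K$ and Bernstein's inequality give

$$\|f_0\|^2\le C/m,\quad \|f_1\|^2\le C/m^3,\quad \|f_0^{(s)}\|_\infty\le Cm^s,\quad \|f_1^{(s)}\|_\infty\le Cm^{s-1}.$$

At every critical point,

$$f_1(t_i)=0,\qquad |f_1^{(s)}(t_i)|\le Cm^{2l-2}\quad(s\le2l,\ l\ge1). \tag{21}$$

Only the case $s=2l$ needs comment. It follows from the Leibniz rule, because $\mathcal K$ is even and the factor multiplying it has a zero at $t_j$ and double zeros at the other $t_i$.

Apply (19). For $f_0$ the leading term has $l=0$. For $f_1$ it has $l=1$, by (21), and $f_1'(t_i)\ne0$ only for $i=j$. We obtain

$$\begin{aligned}\Big|\int\bar f_0\,\partial_\xi\Phi\Big|&\ge g^{1/2}\big(c|p(t_j)|-o(1)\big),\\ \Big|\int\bar f_1\,\partial_\xi\Phi\Big|&\ge g^{-1/2}\big(c|p'(t_j)|-Cp_0-o(1)\big).\end{aligned} \tag{22}$$

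Multiply each test function by a constant of modulus one to make its integral real.

It remains to bound $\|h_f\|_-\le\|\bar f\Phi\|_-$. For $|k|\le cg$, the phase $\varphi-kt/g$ has nondegenerate critical points within $O(|k|/g)$ of the $t_i$. By (19) and (21), the $k$th Fourier coefficients of $\bar f_0\Phi$ and $\bar f_1\Phi$ are $O(g^{-1/2})$ and $O(g^{-3/2}(1+|k|))$, respectively.

If $D=\Delta$, we use $\|\bar f_0\Phi\|_-^2\le C/m$. Otherwise we split the sum at $|k|=cg$ and obtain $C/(g\sqrt\delta)$. In both cases $\|\bar f_0\Phi\|_-^2\le C/(gD)$. For $f_1$, splitting at $|k|=cg/m$ gives

$$\|\bar f_1\Phi\|_-^2\le\frac C{g^3}\sum_{|k|\le cg/m}\frac{1+k^2}{1+\delta k^2}+\frac{Cm^{-3}}{1+\delta g^2/m^2}\le\frac C{g^2mD^2}.$$

Thus $\mathcal N(f_0)\le Cg/D$ and $\mathcal N(f_1)\le C/(mD^2)$. With (22), this proves (18). ∎

## Appendix C

**Proof of Lemma 1.** By the Fejér–Riesz theorem, every positive trigonometric polynomial of degree at most $n-1$ equals $|x|^2$ for some $x\in E_n$. By Sard's theorem, the polynomial map $x\mapsto u$ has rank $2n-1$ somewhere, and hence almost everywhere. This proves property 2. It also shows that null sets of intensities have null preimages.

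For each $t$, the equation $x(t)=0$ imposes two independent real conditions on $x$. Likewise, $u'(t)=u''(t)=0$ imposes two on $u$. The unions of these sets over $t$ are null, which proves property 1.

For property 3, put $q=\partial_\xi u$. The equations $\partial_\xi\tau_j=\partial_\xi\alpha_j=0$ are equivalent to

$$q'(\tau_j)=0,\qquad q''(\tau_j)=\frac{u''(\tau_j)}{u(\tau_j)}\,q(\tau_j). \tag{23}$$

Replace $u$ by $u+s$ with $s$ constant, which does not move the $\tau_j$. As $s\to\infty$, the system becomes $q'(\tau_j)=q''(\tau_j)=0$. Since $2r>2n-2$, the limiting system has no nonzero solution of mean zero.

The minors of (23) are rational in $s$, so the same conclusion holds for all but finitely many $s$. By Fubini's theorem it holds for almost every $u$ with $r\ge n$. The solution space of (23) then has dimension at most one, and it contains $u$. By property 2, its preimage is $\mathbb Cx$. ∎

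**Proof of Lemma 6.** We use only the harmonics $|k|<2n$. Localize the Fourier integral near the $t_j$ and apply the Morse lemma with the parameter $x$. Stationary phase and Lemma 2 give

$$\sqrt g\,\hat\Phi_k(x)=\sum_je^{i\vartheta_j(x)}b_{jk}(x)+R_k(x),\qquad \vartheta_j=g\varphi(t_j)+\arg x(\tau_j)\pm\frac\pi4.$$

Here $b_{jk}\to\alpha_je^{-ik\tau_j}$ and $R_k\to0$ in $C^1$ on the cell. The convergence holds in $C^1$ because, in Morse coordinates, the remaining oscillating factor does not depend on $x$.

Put $\xi=x-x'$ and $\omega_j=e^{i\vartheta_j(x)-i\vartheta_j(x')}-1$. Then $\sqrt g\,(\hat\Phi_k(x)-\hat\Phi_k(x'))$ equals

$$\sum_je^{i\vartheta_j(x')}\alpha_je^{-ik\tau_j}\big(\omega_j+\partial_\xi\ln\alpha_j-ik\,\partial_\xi\tau_j\big), \tag{24}$$

with $\alpha_j$, $\tau_j$ and their derivatives evaluated at $x_*$, up to an error of at most $\theta(\|\xi\|+\sum_j|\omega_j|)$. The number $\theta$ can be made arbitrarily small by shrinking the cell and increasing $g$.

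There are $4n-1\ge2r$ consecutive values of $k$. The confluent Vandermonde determinant shows that the $2r$ vectors $(e^{-ik\tau_j})_k$ and $(ke^{-ik\tau_j})_k$ are linearly independent over $\mathbb C$. The norm of (24) is therefore at least

$$c\sum_j\big(|\omega_j+\partial_\xi\ln\alpha_j|+|\partial_\xi\tau_j|\big).$$

Since $|1+\omega_j|=1$, every real $s$ with $|s|\le1$ satisfies $|\omega_j+s|\ge|s|$. Hence $|\omega_j+s|\ge(|\omega_j|+|s|)/3$. By property 3 of Lemma 1, the norm of (24) is at least $c(\|\xi\|+\sum_j|\omega_j|)$ for $\xi\in x_*^\perp$. This absorbs the error and proves the lemma. ∎
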